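# Near-Optimal Extended Formulations for All Permutahedra and Related Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many linear inequalities are needed to describe the permutahedron $\mathcal{PH}(c)$ of an arbitrary vector $c\in\mathbb R^n$ when extra variables are allowed. If $c$ has $d$ distinct entries, then $O(n\log d)$ inequalities suffice. This improves on the known $O(n\min\{d,\log n\})$, is optimal in the worst case for all $n$ and $d$, and matches the running time of Lim and Wright's projection algorithm. We then determine the extension complexity of every individual permutahedron, up to a constant factor and an additive $O(n\log\log n)$. It lies between $\Omega(n+nH)$ and $O(nH+n\log\log n)$, where $H$ is the entropy of the multiplicities in $c$. A superlinear additive term is unavoidable, because some permutahedra with $H=O(1)$ need $\Omega(n\log\log\log n)$ inequalities. Polytopes of top-$k$ rankings have linear-size formulations for all weights exactly when $k\le n^{1-\Omega(1)}$. The bounds carry over to signed permutahedra and OWL norm balls.

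## 1 Introduction

Permuting the entries of $c\in\mathbb R^n$ in all possible ways and taking the convex hull gives the permutahedron $\mathcal{PH}(c)$. This family includes the simplex, the capped simplex, and the polytopes of full and partial rankings. Lim and Wright (2016) showed that the number $d$ of distinct entries of $c$ controls the cost of projecting onto $\mathcal{PH}(c)$, which is $O(n\log d)$ for several standard Bregman divergences.

When $x\in\mathcal{PH}(c)$ is one constraint of a larger linear or convex program, one needs a description of the polytope rather than a projection routine. The problem of this paper is to find the least $r$ for which

$$\mathcal{PH}(c)=\{x\mid \exists y:\ (x,y)\text{ satisfies a system of linear equations and } r \text{ linear inequalities}\}.$$

This number is the *extension complexity* $\operatorname{xc}(\mathcal{PH}(c))$. A transportation polytope gives $r\le nd$, and sorting networks give $r=O(n\log n)$ (Goemans, 2015). These bounds are optimal at the two extremes, $d=O(1)$ and $d=n$. Sorting networks do not interpolate between them, since a network that sorts all inputs with two distinct values already sorts every input.

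We prove that $O(n\log d)$ inequalities always suffice. We also show that the entropy $H$ of the multiplicities nearly determines the answer for each $c$, but not entirely. Table 1 lists the results.

| Vector $c$ | Known constructions | This work | Lower bound |
|---|---|---|---|
| $d$ distinct entries | $O(n\min\{d,\log n\})$ | $O(n\log d)$ (Theorem 5.3) | $\Omega(n\log d)$ for balanced multiplicities |
| Entropy $H$ | $O(n\log n)$ | $O(nH+n\log\log n)$ (Theorem 6.10) | $\Omega(n+nH)$ for every $c$ |
| $k\le n^{1-\delta}$ positive entries, the rest zero | $O(n\log k)$ | $O(n)$ (Corollary 6.7) | $n$ |
| $\lfloor n/\log n\rfloor$ positive entries, the rest zero | $O(n\log n)$ | $O(n\log\log n)$ (Theorem 6.10) | $\Omega(n\log\log\log n)$ for some $c$ (Theorem 7.2) |

Table 1: Numbers of inequalities in extended formulations of $\mathcal{PH}(c)$, with $\delta>0$ fixed. The first three lower bounds come from counting vertices and dimensions. The last is new.

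The gap between $\log\log\log n$ and $\log\log n$ in the last row remains open. As usual, equations are not counted. Our constants are large, and we make no claim about the speed of solvers on these formulations.

Section 2 fixes notation. Section 3 reduces the problem to factoring a matrix of set differences, and Section 4 introduces the pooling maps used to factor it. Section 5 proves the $O(n\log d)$ bound, Section 6 the entropy bound, and Section 7 the superlinear lower bound.

**Prior Work.** Goemans (2015) proved that the standard permutahedron has extension complexity $\Theta(n\log n)$. Kaibel and Pashkovich (2011) give a framework that yields the upper bound for every $c$ and for other reflection groups. Szusterman (2026) describes the associated factorization of the slack matrix. Lim and Wright (2014) used sorting-network formulations in relaxations of permutation problems. With a selection network, the same construction has size $O(n\log k)$ for $k$ positive entries. That order is optimal for selection networks by a theorem of Alekseev (Knuth, 1998, §5.3.4).

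Boolean circuits can sort short keys with $o(n\log n)$ gates (Asharov et al., 2020; Koucký and Král, 2021; Lin and Shi, 2021). Such circuits do not yield extended formulations, but two of our preprocessing steps also appear there. Koucký and Král sort groups of size polynomial in $d$, and Lin and Shi use approximate sorting.

We borrow several further ideas. The hash functions of Section 6.1 are those of Kautz and Singleton (1964). Its encoding of inner products is a real analogue of the quantum codes of Calderbank and Shor (1996) and Steane (1996), and its row and column weights follow the pattern of the code of Bacon (2006). The last counting step of Section 7 resembles the lower bound for two-step interval queries (Alon and Schieber, 1987).

**Consequences for optimization with rankings and risk constraints.** The truncated permutahedra used in online ranking (Suehiro et al., 2012) have linear-size formulations when at most $n^{1-\delta}$ items are ranked. An OWL norm (Zeng and Figueiredo, 2014) with $d$ distinct weights can be modeled with $O(n\log d)$ inequalities. For $n\ge d^2$, Corollary 5.4 gives the same bound for a uniformly separable function $\sum_i f(x_i)$, where $f$ is convex and piecewise linear with $d$ breakpoints. It also covers second-order stochastic dominance with $n$ equally likely scenarios against a benchmark with $d$ outcomes, whose usual formulation has $\Theta(nd)$ inequalities (Dentcheva and Ruszczyński, 2003).

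## 2 Preliminaries

**Permutahedra.** Let $c_1\ge\dots\ge c_n$ take the values $c_{(1)}>\dots>c_{(d)}$ with multiplicities $n_1,\dots,n_d$. We assume $d\ge2$ and write

$$N_a=n_1+\dots+n_a,\qquad g_a=c_{(a)}-c_{(a+1)},\qquad H=\sum_{i=1}^d\frac{n_i}{n}\log\frac n{n_i},$$

with $N_0=0$. The polytope $\mathcal{PH}(c)$ is described by the equation $\sum_ix_i=\sum_ic_i$ and the inequalities

$$\operatorname{sl}(x,S):=\sum_{i=1}^{|S|}c_i-\sum_{i\in S}x_i\ge0\qquad(S\subseteq[n]).$$

**Nonnegative Rank.** For a nonnegative matrix $M$, let $\operatorname{rk}_+M$ be the least $r$ such that $M(x,y)=\sum_{j=1}^r\alpha_j(x)\beta_j(y)$ with all $\alpha_j,\beta_j\ge0$. This rank is subadditive, and it is submultiplicative under entrywise products. It does not increase when the rows are replaced by any list of nonnegative combinations of rows, and likewise for columns. In particular, we may partition a matrix into submatrices and add their ranks.

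We use the following known results.

**Theorem 2.1.** *(Yannakakis, 1991) Let a polytope $P$ of positive dimension be described, within its affine hull, by finitely many inequalities. Then $\operatorname{xc}(P)$ is the nonnegative rank of the matrix of their slacks at the vertices of $P$.*

**Theorem 2.2.** *(Goemans, 2015) A polytope with $N$ vertices has extension complexity at least $\log N$.*

**Theorem 2.3.** *(Ajtai et al., 1983) There are sorting networks on $n$ wires with $O(n\log n)$ comparators.*

Since $\mathcal{PH}(c)$ has dimension $n-1$, its extension complexity is at least $n$. It has $n!/\prod_i n_i!\ge2^{nH}e^{-n}$ vertices. Together with Theorem 2.2, these facts give

$$\operatorname{xc}(\mathcal{PH}(c))\ge n(1+H)/4.\tag{1}$$

**Other Notation.** We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and $\mathbf 1[\cdot]$ for an indicator. Logarithms are binary, and in upper bounds $\log\log n$ is read as at least $1$.

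## 3 Reduction to Set Differences

For sets $T$ and $S$, let

$$W(T,S)=\min\{|T\setminus S|,|S\setminus T|\}=\min\{|T|,|S|\}-|T\cap S|.$$

Let $r(n_1,\dots,n_d)$ be the nonnegative rank of $W$, with a row for each $T\subseteq[n]$ of size $N_1,\dots,N_{d-1}$ and a column for each $S\subseteq[n]$. For a vertex $x$, let $T_a(x)$ be the set of positions of its $N_a$ largest entries.

**Lemma 3.1.** *Every vertex $x$ satisfies*

$$\operatorname{sl}(x,S)=\sum_{a=1}^{d-1}g_aW(T_a(x),S).\tag{2}$$

*Hence $\operatorname{xc}(\mathcal{PH}(c))\le r(n_1,\dots,n_d)$.*

*Proof.* We have $\sum_{i\in S}x_i=c_{(d)}|S|+\sum_ag_a|T_a(x)\cap S|$ and $\sum_{i\le|S|}c_i=c_{(d)}|S|+\sum_ag_a\min\{N_a,|S|\}$. Subtracting gives (2). So each row of the slack matrix is a nonnegative combination of rows of $W$, and Theorem 2.1 applies. ∎

We remove the minimum in $W$ by attaching labels. For integers $a,b$, put

$$D_{ab}(T,S)=\begin{cases}|T\setminus S|&\text{if }a\le b,\\|S\setminus T|&\text{if }a>b.\end{cases}$$

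A row with $|T|=N_a$ gets the label $a$. A column gets a label $b\in\{0,\dots,d-1\}$ with $N_b\le|S|\le N_{b+1}$. With these labels, $W(T,S)=D_{ab}(T,S)$. The advantage of $D_{ab}$ is that it is a sum over coordinates.

### 3.1 Signed Permutahedra and Norm Balls

For $c\ge0$, the signed permutahedron is $\mathcal{SPH}(c)=\{x\mid -y\le x\le y\text{ for some }y\in\mathcal{PH}(c)\}$. It has $\mathcal{PH}(c)$ as the face where $\sum_ix_i$ is largest. Therefore

$$\operatorname{xc}(\mathcal{PH}(c))\le\operatorname{xc}(\mathcal{SPH}(c))\le\operatorname{xc}(\mathcal{PH}(c))+2n$$

(see also Kaibel and Pashkovich, 2011). The unit ball of the OWL norm with weights $c$ is the polar of $\mathcal{SPH}(c)$, and polarity transposes the slack matrix. All bounds in Table 1 thus hold for both polytopes.

## 4 Pooling Maps

We call coordinates *wires* and identify a set with the wires that its elements occupy.

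**Definition 4.1.** *Let $\phi$ map a family of sets to subsets of a finite set of wires, with $|\phi(T)|=|T|$. Its* gain *is the matrix*

$$\Gamma_\phi(T,S)=|\phi(T)\cap\phi(S)|-|T\cap S|.$$

*If $\Gamma_\phi\ge0$, we call $\phi$ a* pooling map *of* cost $\operatorname{rk}_+\Gamma_\phi$.

Because sizes are preserved, for all labels we have

$$D_{ab}(T,S)=\Gamma_\phi(T,S)+D_{ab}(\phi(T),\phi(S)).\tag{3}$$

Gains add when maps are composed or applied to disjoint sets of wires. Renaming wires, adding empty wires, and discarding wires that are always empty cost nothing.

A *comparator* on wires $i,j$ moves the element on $j$ to $i$ if $i$ is empty. Its gain is $1$ when $T$ and $S$ occupy one of the two wires each and these differ. Otherwise its gain is $0$. It therefore has cost $2$, which gives the sorting-network construction in the following form.

**Lemma 4.2.** *A network of $s$ comparators is a pooling map of cost at most $2s$. In particular, the sorting map $T\mapsto[|T|]$ on $n$ wires, whose gain is $W$, has cost $O(n\log n)$.*

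## 5 Formulations for Few Distinct Entries

We will sort only within groups of about $d^2$ wires. A sorted group is described by its number of elements. The next lemma handles all $d$ labels of such a group at a cost of $O(\log d)$ per wire.

**Lemma 5.1.** *Let $d=2^L\ge2$. For integers $0\le a,b<d$ and $0\le x,y<d^2+d$, let*

$$G\big((a,x),(b,y)\big)=\begin{cases}(x-y)_+&\text{if }a\le b,\\(y-x)_+&\text{if }a>b.\end{cases}$$

*Then $\operatorname{rk}_+G=O(d^2\log d)$.*

The proof cuts the range of $x$ into windows of length $d$. The matrix fails to be affine only when $x$ and $y$ share a window. We shift the window index by a multiple of the label, one bit at a time. The unwanted terms created by these shifts land where $G$ is large enough to absorb them.

*Proof.* Write $x=di+u$ and $y=dj+v$, with $0\le u,v<d$ and $0\le i,j\le d$. For $0\le s\le L$, let $a_s$ and $b_s$ be $a$ and $b$ with their $s$ lowest bits cleared. Put

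$$I_s=\mathbf 1[\,i+3a_s=j+3b_s\,],\qquad P=(u-v)_+.$$

Let $\mathcal B\subseteq\{0,\dots,L-1\}$ be the set of bits in which $a$ and $b$ differ. Let $P_s=(u-v)_+$ if bit $s$ of $a$ is $0$, and $P_s=(v-u)_+$ otherwise. Define

$$E=I_0P+\sum_{s\in\mathcal B}\big(I_{s+1}P_s+I_s(d-P)\big).$$

Each $I_s$ has nonnegative rank at most $4d$, and each nonnegative function of $(u,v)$ has nonnegative rank at most $d$. The condition $s\in\mathcal B$ splits into two bit patterns. Hence $\operatorname{rk}_+E\le4d^2(1+4L)$.

We claim that, for fixed $a,b,i,j$, the difference $G-E$ is a nonnegative affine function of $(u,v)$.

*Case $i=j$.* Here $I_s=\mathbf 1[a_s=b_s]$. If $a=b$, then $E=P=G$. Otherwise let $t=\max\mathcal B$. Then $I_s=1$ exactly for $s>t$, so $E=P_t$. Bit $t$ of $a$ is $0$ exactly when $a<b$, so again $E=G$.

*Case $i\ne j$.* The sign of $x-y$ is fixed, so $G$ is affine in $(u,v)$. Each $P_s-P$ is affine, and $I_{s+1}=I_s$ for $s\notin\mathcal B$. Up to an affine function, $E$ therefore equals

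$$\Big(I_0+\sum_{s=0}^{L-1}(I_{s+1}-I_s)\Big)P=I_LP=0.$$

It remains to show $E\le G$. This is clear if every $I_s$ is zero. Otherwise let $t$ be the largest index with $I_t=1$. Then $i-j=3(b_t-a_t)$ is a nonzero multiple of $3\cdot2^t$, and it has the sign of $b-a$. Thus

$$G=|x-y|\ge d(3\cdot2^t-1)\ge d(2t+2)\ge E.$$

The last step holds because each of $I_0,\dots,I_t$ occurs in at most two terms of $E$, each at most $d$. This proves the claim.

By the claim, row $(a,di+u)$ of $G-E$ is a convex combination of the nonnegative rows $(a,di)$ and $(a,di+d-1)$. So $\operatorname{rk}_+(G-E)\le2d(d+1)$. ∎

**Proposition 5.2.** *The matrix $D_{ab}(T,S)$, with rows $(a,T)$ and columns $(b,S)$ ranging over all $0\le a,b<d$ and $T,S\subseteq[n]$, has nonnegative rank $O((n+d^2)\log d)$.*

*Proof.* Round $d$ up to a power of two. Split $[n]$ into $\lceil n/d^2\rceil$ groups of at most $d^2$ wires and sort each group, at total cost $O(n\log d)$. By (3), what remains is a sum over the groups of $G((a,x),(b,y))$, where $x$ and $y$ count the elements of $T$ and $S$ in the group. Apply Lemma 5.1 to each term. ∎

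**Theorem 5.3.** *If $c\in\mathbb R^n$ has $d\ge2$ distinct entries, then $\operatorname{xc}(\mathcal{PH}(c))=O(n\log d)$. If also every multiplicity is at most $2n/d$, then $\operatorname{xc}(\mathcal{PH}(c))=\Theta(n\log d)$.*

*Proof.* Combine Lemma 3.1 with Proposition 5.2 when $n\ge d^2$, and with Lemma 4.2 when $n<d^2$. Under the second hypothesis $H\ge\log d-1$, and (1) gives the lower bound. ∎

The factorization also applies outside polytopes.

**Corollary 5.4.** *For $d\ge2$ and $t_1>\dots>t_d$, the set*

$$\Big\{(x,s)\in\mathbb R^n\times\mathbb R^d\ \Big|\ \sum_{i=1}^n(x_i-t_b)_+\le s_b\ \text{ for all }b\in[d]\Big\}$$

*has an extended formulation with $O((n+d^2)\log d)$ inequalities.*

*Proof.* Use Proposition 5.2 with labels up to $d+1$ to write $D_{ab}(T,S)=\sum_j\alpha_j(a,T)\beta_j(b,S)$, with no $\beta_j$ identically zero. Consider the system

$$s_b-\sum_{i\in S}(x_i-t_b)=z_b+\sum_j\beta_j(b,S)\,y_j\quad(b\in[d],\ S\subseteq[n]),\qquad y,z\ge0.$$

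Taking $S=\{i\mid x_i>t_b\}$ shows that every solution projects into the set.

Conversely, take $(x,s)$ in the set. For real $\tau$, let $T_\tau=\{i\mid x_i>\tau\}$ and $a(\tau)=1+|\{b\mid t_b\ge\tau\}|$. Then $a(\tau)\le b$ exactly when $\tau>t_b$, so

$$\int_{\mathbb R}D_{a(\tau)b}(T_\tau,S)\,d\tau=\sum_{i\notin S}(x_i-t_b)_++\sum_{i\in S}(t_b-x_i)_+=\sum_i(x_i-t_b)_+-\sum_{i\in S}(x_i-t_b).$$

Hence the numbers $y_j=\int\alpha_j(a(\tau),T_\tau)\,d\tau$ are finite. With $z_b=s_b-\sum_i(x_i-t_b)_+$, they solve the system. ∎

## 6 Handling Unequal Multiplicities

A value of large multiplicity should cost less than $\log d$ per coordinate. To show this, we construct a cheap pooling map that moves sparse sets onto few wires. It is a comparator network, but its cost is far below its number of comparators.

### 6.1 Sparse Sums

**Lemma 6.1.** *Let $u\in\mathbb R^p$ and $\alpha\ge\|u\|_1$ depend on the row. Let $z\in\mathbb R^p$ and $\beta\ge\|z\|_\infty$ depend on the column. Then each of the matrices $\alpha\beta\pm\langle u,z\rangle$ has nonnegative rank at most $2p+1$.*

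*Proof.* The matrix equals $(\alpha-\|u\|_1)\beta+\sum_i\big((u_i)_+(\beta\pm z_i)+(-u_i)_+(\beta\mp z_i)\big)$. ∎

The next lemma encodes two vectors so that their inner product is preserved, even though each encoding must vanish on its own set of coordinates.

**Lemma 6.2.** *For every sufficiently large power of two $q$, there are $q'\ge q/4$ and matrices $X_E,Z_E\in\mathbb R^{q\times q'}$, indexed by the sets $E\subseteq[q]$ with $|E|\le q^{1/3}/6$, with the following properties. Their entries are at most $4/\sqrt q$ in absolute value, their rows indexed by $E$ are zero, and $X_E^TZ_{E'}=I$ for all $E,E'$.*

*Proof.* Take an orthogonal $q\times q$ matrix with entries $\pm1/\sqrt q$. Assign its columns independently and uniformly to three matrices $F_0,F_1,F_2$, and let $\Pi_s=F_sF_s^T$. By Hoeffding's inequality, a given entry of $\Pi_s-I/3$ exceeds $q^{-1/3}$ in absolute value with probability at most $2\exp(-2q^{1/3})$. So we can fix an assignment in which no entry does, and in which $F_0$ has $q'\ge q/4$ columns.

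In the maximum-row-sum norm, $\|\Pi_s[E,E]-I/3\|\le1/6$. Hence $\|\Pi_s[E,E]^{-1}\|\le6$, and also $\|\Pi_s[\cdot,E]\|\le1/2$. Define

$$X_E=F_0-\Pi_1[\cdot,E]\;\Pi_1[E,E]^{-1}F_0[E,\cdot],$$

and define $Z_E$ in the same way from $\Pi_2$. The rows in $E$ vanish, and the entries are at most $(1+3)/\sqrt q$ in absolute value. The column spaces of $F_0,F_1,F_2$ are mutually orthogonal, so $X_E^TZ_{E'}=F_0^TF_0=I$. ∎

In Sections 6.1 and 6.2, $K$ denotes a sufficiently large power of two, and

$$q=K^8,\qquad m=q^3.$$

The next result concerns a sparse sum of $m$ copies of a matrix. After $W$ is added, each copy costs about its ordinary rank, which may be much less than its nonnegative rank.

**Proposition 6.3.** *Let $Q(\xi,\eta)=\langle u(\xi),z(\eta)\rangle$ be a nonnegative matrix, where $u(\xi),z(\eta)\in\mathbb R^p$ have $\ell_1$-norm at most $2K^2$. Consider rows $(V,(\xi_v)_{v\in V})$ and columns $(V',(\eta_w)_{w\in V'})$, where $V,V'\subseteq[m]$ have size at most $K$. Then*

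$$\operatorname{rk}_+\Big(W(V,V')+\sum_{v\in V\cap V'}Q(\xi_v,\eta_v)\Big)\le q^2\operatorname{rk}_+Q+O\big(m(p+Kq^2)\big).$$

*Proof.* **Hashing.** Identify $[q]$ with the field $\mathbb F_q$, and $[m]$ with the polynomials over it of degree at most two. For $\ell\in\mathbb F_q$, let $I_\ell=I_\ell(v,w)=\mathbf 1[v(\ell)=w(\ell)]$. If $v\ne w$, then $\sum_\ell I_\ell\le2$.

Let $E$ be the set of points at which two distinct members of $V$ agree, and define $E'$ from $V'$. Both sets have size at most $K^2$, which is less than $q^{1/3}/6$ and $\sqrt q/2$. Put $o_\ell=\mathbf 1[\ell\notin E]$ and $o'_\ell=\mathbf 1[\ell\notin E']$.

Arrange $\mathbb F_q$ in a $\sqrt q\times\sqrt q$ grid. If the horizontal line through $j$ meets $E$, let $\gamma_j=0$. Otherwise let $\gamma_j$ be the reciprocal of the number of horizontal lines that miss $E$. Define $\gamma'_j$ in the same way from vertical lines and $E'$. Then

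$$\sum_j\gamma_j\gamma'_j=1,\qquad0\le\gamma_j\le\frac{2o_j}{\sqrt q},\qquad0\le\gamma'_j\le\frac{2o'_j}{\sqrt q}.\tag{4}$$

**Encoding.** Pad $u(\xi_v)$ and $z(\eta_w)$ with zeros and arrange them as $q'\times p'$ matrices, where $p'=\lceil p/q'\rceil$. Multiply these on the left by $X_E$ and $Z_{E'}$, respectively. Let $f_\ell=f_\ell(v,w)$ be the inner product of the $\ell$th rows of the two products. By Lemma 6.2,

$$\sum_\ell f_\ell(v,w)=Q(\xi_v,\eta_w).\tag{5}$$

The two rows have $\ell_1$-norms at most $8K^2o_\ell/\sqrt q$ and $8K^2o'_\ell/\sqrt q$. Put $\mu=64K^4/q$ and $\bar f_\ell=\mu o_\ell o'_\ell$. We regard $v$ as part of the row index and $w$ as part of the column index. Lemma 6.1 then gives $\operatorname{rk}_+(\bar f_\ell\pm f_\ell)\le2p'+1$. Summing over $v\in V$ and $w\in V'$ adds rows and columns, so it does not increase nonnegative rank.

**Decomposition.** Put $C_{j\ell}(v,w)=|I_\ell-I_j|+\mathbf 1[v\ne w]I_\ell$. With $v$ ranging over $V$ and $w$ over $V'$, define

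$$\begin{aligned}
P_0&=\sum_{v,w}\sum_{j,\ell}\gamma_j\gamma'_j\,\bar f_\ell\,C_{j\ell}(v,w),\\
P_1&=\sum_{v,w}\sum_j\gamma_j\gamma'_j\,I_j\,Q(\xi_v,\eta_w),\\
P_2&=\sum_{v,w}\sum_{j,\ell}\gamma_j\gamma'_j\Big(I_\ell(1-I_j)(\bar f_\ell+f_\ell)+I_j(1-I_\ell)(\bar f_\ell-f_\ell)\Big),\\
P_3&=\sum_{v,w}\sum_\ell\mathbf 1[v\ne w]\,I_\ell\,(\bar f_\ell-f_\ell).
\end{aligned}$$

The bracket in $P_2$ equals $(I_\ell-I_j)f_\ell+|I_\ell-I_j|\bar f_\ell$. Using (4) and (5), we obtain

$$P_1+P_2+P_3-P_0=\sum_{v,w}\sum_\ell\mathbf 1[v=w]f_\ell=\sum_{v\in V\cap V'}Q(\xi_v,\eta_v).$$

Both $I_j$ and $1-I_j$ have nonnegative rank at most $q$. Hence

$$\operatorname{rk}_+P_1\le q^2\operatorname{rk}_+Q,\qquad\operatorname{rk}_+P_2\le2q^4(2p'+1),\qquad\operatorname{rk}_+P_3\le qm(2p'+1).$$

The last two bounds are $O(m(p+q))$.

**Absorbing $P_0$.** It remains to factor $W(V,V')-P_0$. Write $P_0=\sum_{v\in V}\sum_{j,\ell}s_{j\ell}\,t_{vj\ell}$, where

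$$s_{j\ell}=\frac{\sqrt q}2\gamma_jo_\ell\in[0,1],\qquad t_{vj\ell}=\frac{2\mu}{\sqrt q}\gamma'_jo'_\ell\sum_{w\in V'}C_{j\ell}(v,w)\ge0.$$

Here $s_{j\ell}$ depends only on the row and $t_{vj\ell}$ only on the column.

If $v,w\in V'$ and $\gamma'_jo'_\ell\ne0$, then $I_j=I_\ell=\mathbf 1[v=w]$. So $t_{vj\ell}=0$ for $v\in V'$. Moreover $\sum_{j,\ell}C_{j\ell}(v,w)\le6q$ for all $v,w$, so $\sum_{j,\ell}t_{vj\ell}\le24\mu K\le1$.

Fix $h\in\{0,\dots,K\}$. On the submatrix where $|V|\le h=|V'|$, we have $W(V,V')=|V\setminus V'|$, and so

$$W(V,V')-P_0=\sum_{v\in[m]}\mathbf 1[v\in V]\,\mathbf 1[v\notin V']\Big(\big(1-\sum_{j,\ell}t_{vj\ell}\big)+\sum_{j,\ell}(1-s_{j\ell})t_{vj\ell}\Big).$$

This has nonnegative rank at most $m(q^2+1)$. The submatrix where $|V|>h=|V'|$ is treated in the same way, with rows and columns exchanged. The $2(K+1)$ submatrices contribute $O(mKq^2)$ in total. ∎

### 6.2 Compacting Sparse Sets

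**Lemma 6.4.** *Let $B=Kq^2m=K^{41}$. There is a pooling map of cost $O(B)$ on all subsets of $[B]$ that moves some elements to at most $2B/K$ new wires and leaves the others in place. If $|T|\le K$, it moves every element of $T$.*

*Proof.* Split $[B]$ into $m$ *buckets*, each made of $q^2$ *cells* of $K$ wires. Add one empty wire, called a *flag*, for each cell and each bucket. Apply the following comparator networks.

1. In each nonempty cell, move the first element to the flag of the cell. Then, in each nonempty bucket, move the element on the first occupied cell flag to the flag of the bucket.
2. Sort the bucket flags.
3. Sort all the flags, and call the first $K$ of them the *register*.
4. Go through the original wires bucket by bucket, comparing each with the register wires in order. Each element moves to the first empty register wire, if there is one.

If $|T|\le K$, no element stays on an original wire. Steps 1 and 3 cost $O(B+(B/K)\log B)=O(B)$. Step 2 has gain $W(V,V')$, where $V$ and $V'$ are the sets of buckets met by $T$ and $S$. Let $\Gamma$ be the gain of step 4. We must show that $\operatorname{rk}_+(W(V,V')+\Gamma)=O(B)$.

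Call a set *heavy* if it meets at least $K$ cells, and *light* otherwise. If $S$ is heavy, its register is full before step 4. Then $\Gamma$ counts the original wires that $T$ vacates in step 4 and that $S$ does not occupy at that time. This has nonnegative rank at most $B$, and $W(V,V')$ contributes $O(m\log m)=O(B)$. The case of heavy $T$ and light $S$ is symmetric.

Now let both sets be light, so that $|T|,|S|<K^2$ and $|V|,|V'|<K$. Step 4 applies the same network of $K^2q^2$ comparators to the register and each bucket in turn. Denote this network by $\xi\mapsto\bar\xi$, and let $Q$ be its gain on sets of size at most $K^2$. Then $\operatorname{rk}_+Q\le2K^2q^2$. In terms of indicator vectors,

$$Q(\xi,\eta)=\big\langle(\mathbf 1_{\bar\xi},\mathbf 1_\xi),(\mathbf 1_{\bar\eta},-\mathbf 1_\eta)\big\rangle.$$

So $Q$ meets the hypothesis of Proposition 6.3 with $p=2(K+Kq^2)$.

We have $\Gamma=\sum_{v\in[m]}Q(\xi_v,\eta_v)$, where $\xi_v$ and $\eta_v$ are the contents of the register and bucket $v$, for $T$ and for $S$, when that bucket is reached. If $v\notin V'$, then $\eta_v$ is one of the $K+1$ prefixes of the register. The same holds for $\xi_v$ if $v\notin V$. So the terms with $v\notin V\cap V'$ have total nonnegative rank at most $2m(K+1)$. By Proposition 6.3, the other terms together with $W(V,V')$ have nonnegative rank $O(K^2q^4+mKq^2)=O(B)$. ∎

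**Proposition 6.5.** *There is an integer constant $\lambda_0$ such that, whenever $k\ge1$ and $n\ge\lambda_0k$, some pooling map sends the subsets of $[n]$ of size at most $k$ to at most $n/2$ wires, at cost*

$$O\Big(n\Big(1+\log\frac{\log n}{\log(n/k)}\Big)\Big).$$

*Proof.* We proceed in phases. At the start of a phase, at most $n/\lambda$ elements are still on the original wires. Initially $\lambda=n/k$. We stop when $\lambda>n$, since the original wires are then empty.

Let $K$ be the largest power of two with $K^{164}\le\lambda$. Then $B=K^{41}$ satisfies $B^4\le\lambda\le n$. Let $h=\lfloor n/(\lambda K)\rfloor$.

We need two partitions of $[n]$, each into $\lceil n/B\rceil$ blocks of size at most $B$, such that the union of any $h$ blocks of the first meets the union of any $h$ blocks of the second in at most $4h$ wires. This is trivial for $h=0$. Otherwise, let the second partition be the image of the first under a uniformly random permutation. The probability of failure is at most

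$$\binom nh^2\binom{hB}{4h}\Big(\frac{hB}n\Big)^{4h}\le\Big(\frac{en}h\Big)^{2h}\Big(\frac{hB^2}n\Big)^{4h}=\Big(\frac{ehB^4}n\Big)^{2h}<1.$$

Apply Lemma 6.4 to each block of the first partition and then to each block of the second, padding short blocks with empty wires. This costs $O(n)$ and creates at most $8n/K\le16n\lambda^{-1/164}$ new wires.

An element stays in place only if each of its two blocks held more than $K$ elements. Each partition has at most $h$ such blocks, so at most $4h$ elements stay. We may therefore replace $\lambda$ by $\lambda K/4$, which is at least $\lambda^{1+1/200}$ when $\lambda_0$ is large.

The number of phases is thus $O(1+\log(\log n/\log(n/k)))$. For large $\lambda_0$, the new wires of all phases number at most $n/2$. ∎

**Theorem 6.6.** *For $1\le k\le n$, some pooling map of cost $O(n\log\log n)$ sends the subsets of $[n]$ of size at most $k$ to $\lambda_0k$ wires. If $k\le n^{1-\delta}$ for a fixed $\delta>0$, the cost is $O(n)$.*

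*Proof.* Apply Proposition 6.5 until at most $\lambda_0k$ wires are left. An application to $n'$ wires costs $O(n'\log\log n)$, and $n'$ at least halves each time. If $k\le n^{1-\delta}$, each application with $n'\ge n^{1-\delta/2}$ costs $O(n')$, and the others cost $o(n)$ together. ∎

**Corollary 6.7.** *Fix $\delta>0$. If at most $n^{1-\delta}$ entries of $c$ exceed its smallest entry, then $\operatorname{xc}(\mathcal{PH}(c))=\Theta(n)$.*

*Proof.* Let $k=N_{d-1}$ and use Lemma 3.1. On columns with $|S|>k$, we have $W=|T\setminus S|$, which has nonnegative rank at most $n$. On the other columns, $W$ is the gain of the map of Theorem 6.6 followed by sorting. This costs $O(n+k\log k)=O(n)$. ∎

### 6.3 The Entropy Bound

We first sort approximately, so that each long run of equal entries of $c$ sees a nearly empty or nearly full set. Approximate sorters go back to Ajtai et al. (1983). We include a short proof of the version we need.

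**Lemma 6.8.** *For $1\le k\le n$, there is a pooling map $\phi$ from the subsets of $[n]$ to the subsets of $[n]$, of cost $O(n\log(2n/k))$, such that $|\phi(T)\setminus[|T|]|\le k$ for all $T$.*

*Proof.* Let $\epsilon=k/n$ and $s=\lceil C/\epsilon^3\rceil$ for a large constant $C$. If $n\le s^2$, sort everything. Otherwise form $t=\lfloor n/s\rfloor$ groups of $s$ wires, leave the remaining wires at the end, and sort each group. The $ts$ grouped wires now carry one of at most $(s+1)^t$ patterns. Regroup them uniformly at random into $t$ new groups of size $s$.

Fix a pattern, with density $p$, and a family of new groups. By the inequality of Hoeffding (1963) for sampling without replacement, the number of elements in this family exceeds its mean by more than $\epsilon ts/2$ with probability at most $\exp(-\epsilon^2ts/2)$. This is less than $(2s+2)^{-t}$. So one regrouping works for all patterns and all families. For it, the counts $y_1,\dots,y_t$ in the new groups always satisfy $\sum_i(y_i-ps)_+\le\epsilon n/2$.

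Sort the new groups. List the first wire of every group, then the second wire of every group, and so on. The wires in positions at most $\lfloor ps\rfloor$ of their groups lie in $[|T|]$. At most $\epsilon n/2$ elements are in positions beyond $\lceil ps\rceil$. Hence at most $\epsilon n/2+t+s\le\epsilon n/2+2n/s\le k$ elements lie outside $[|T|]$. The cost is $O(n\log s)$. ∎

**Lemma 6.9.** *Let $k\ge1$ be an integer and $n'_i=\min\{n_i,2\lambda_0k\}$. Then*

$$r(n_1,\dots,n_d)\le r(n'_1,\dots,n'_d)+O\big(n\log(2+n/k)+n\log\log n\big).$$

*Proof.* We may assume $k\le n$. Label the rows and columns as in Section 3 and apply Lemma 6.8. By (3), it remains to factor $D_{ab}(X,Y)$, where $X=\phi(T)$ and $Y=\phi(S)$.

Let $J_i=[N_i]\setminus[N_{i-1}]$. A row with label $a$ is *high* on $J_i$ if $i\le a$, and *low* otherwise. A column with label $b$ is *high* if $i\le b$, *middle* if $i=b+1$, and *low* otherwise. A low set has at most $k$ elements in $J_i$, and a high set misses at most $k$ wires of $J_i$.

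Put $M=\lambda_0k$. For each $J=J_i$ with $n_i>2M$, take the map $\psi$ of Theorem 6.6 on $J$. Replace $J$ by two copies of $[M]$, and replace $X\cap J$ by

$$\big(\psi(X\cap J),\emptyset\big)\ \text{ if low},\qquad\big([M],\emptyset\big)\ \text{ if middle},\qquad\big([M],[M]\setminus\psi(J\setminus X)\big)\ \text{ if high}.$$

Do the same for $Y$. The contribution of $J$ to $D_{ab}$ decreases by the following amounts.

- If both sets are low, it decreases by $\Gamma_\psi(X\cap J,Y\cap J)$.
- If both are high, it decreases by $\Gamma_\psi(J\setminus X,J\setminus Y)$.
- If the row is low and the column is not, then $a\le b$ and the new contribution is zero. The decrease is $|J\cap(X\setminus Y)|$.
- If the row is high and the column is not, then $a>b$ and the new contribution is zero. The decrease is $|J\cap(Y\setminus X)|$.

So the decrease has nonnegative rank $O(n_i\log\log n)$.

Finally we check that the new sets $X',Y'$ have the sizes required by their labels. Let $N'_a=n'_1+\dots+n'_a$. A replacement keeps the size of a low set and reduces that of a high set by $n_i-n'_i$. Hence $|X'|=N'_a$. For the same reason, $N'_b\le|Y'|\le N'_{b+1}$ if $J_{b+1}$ was not replaced. If it was replaced, then

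$$|Y'|=N'_b+M-|[N_b]\setminus Y|+|Y\setminus[N_{b+1}]|.$$

This is within $k$ of $N'_b+M$, so the same bounds hold. Thus $D_{ab}(X',Y')=W(X',Y')$, which has nonnegative rank at most $r(n'_1,\dots,n'_d)$. ∎

**Theorem 6.10.** *Every nonconstant $c\in\mathbb R^n$ satisfies*

$$n(1+H)/4\le\operatorname{xc}(\mathcal{PH}(c))\le O(nH+n\log\log n).$$

*In particular, $\operatorname{xc}(\mathcal{PH}(c))=\Theta(nH)$ whenever $H\ge\log\log n$.*

*Proof.* The lower bound is (1). For the upper bound, assume that $n$ is large. Apply Lemma 6.9 with $k=\lfloor n2^{-2^\ell}\rfloor$, successively for $\ell=\lfloor\log\log\log n\rfloor,\dots,\lfloor\log\log n\rfloor$. Then sort the remaining wires.

The first step costs $O(n\log\log n)$. After step $\ell$, there are $O(\sum_i\min\{n_i,n2^{-2^\ell}\})$ wires. The next step, or the final sort, costs $O(2^\ell)$ per wire. The total is therefore

$$O\Big(n\log\log n+\sum_{i=1}^d\sum_{\ell\ge0}2^\ell\min\{n_i,n2^{-2^\ell}\}\Big).$$

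Fix $i$ and let $h_i=1+\log(n/n_i)$. The terms with $2^\ell\le2h_i$ sum to at most $4n_ih_i$. The others have $n2^{-2^\ell}\le n_i2^{-2^{\ell-1}}$, so they sum to $O(n_i)$. Since $\sum_in_ih_i=n(1+H)$, Lemma 3.1 completes the proof. ∎

## 7 A Superlinear Lower Bound at Bounded Entropy

We now show that the term $n\log\log n$ in Theorem 6.10 cannot be replaced by $O(n)$. For $4\le k<n$, define $c^{n,k}\in\mathbb R^n$ by

$$c_{k+1}=\dots=c_n=0,\qquad g_a=c_a-c_{a+1}=(2n)^{-6\cdot3^{k-a}}\quad(a\in[k]).$$

Each ordering of $[n]$ gives a vertex $x$, for which $T_a(x)$ consists of the first $a$ elements. Since $g_{a-1}=g_a^3$, equation (2) shows that all slacks are at most $1$. It also gives three facts, for $a\in[k]$:

- **(A)** If $S$ is an initial segment of the ordering, then $\operatorname{sl}(x,S)=0$.
- **(B)** If $|S|\le a$ and $S\not\subseteq T_a(x)$, then $\operatorname{sl}(x,S)\ge g_a$.
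- **(C)** If $S\subseteq T_a(x)$, then $\operatorname{sl}(x,S)\le2ng_a^3$.

**Lemma 7.1.** *Let $r=\operatorname{xc}(\mathcal{PH}(c^{n,k}))$ and $\Lambda=\lceil4r/k\rceil+1$. If $R$ is a power of two with $\Lambda^{2^R}\le k/4$, then $r\ge n(1+\log R)/8$.*

*Proof.* Write $\operatorname{sl}(x,S)=\sum_{j=1}^r\alpha_j(x)\beta_j(S)$, scaled so that $\max_x\alpha_j(x)=1$ for each $j$. Then $\beta_j\le1$. The transportation formulation gives $r\le n^2$. We will assign each pair of a factor and a scale to at most one coordinate, and show that many coordinates receive many pairs.

**A common prefix.** Let $\lambda=2r/k$. We build an ordered list $Z$, starting from the empty list. Call $j$ *live* if $\beta_j$ vanishes on every initial segment of $Z$. As long as there is a nonempty $Y\subseteq[n]\setminus Z$ with $\beta_j(Z\cup Y)>0$ for more than $\lambda|Y|$ live indices $j$, append $Y$ to $Z$. Those indices then cease to be live, so the process ends with $|Z|\le r/\lambda=k/2$. With $U=[n]\setminus Z$, we now have

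$$|\{j\text{ live}\mid\beta_j(Z\cup Y)>0\}|\le\lambda|Y|\qquad\text{for all }Y\subseteq U.\tag{6}$$

**Scales and owners.** For $0\le\sigma\le R$, let $t_\sigma=\Lambda^{2^\sigma-1}$, so that $t_0=1$ and $t_\sigma=\Lambda t_{\sigma-1}^2$. For $\sigma\in[R]$, let $a_\sigma=|Z|+t_\sigma-1\in[k]$ and $\theta_\sigma=g_{a_\sigma}/r$. The numbers $\theta_\sigma$ increase with $\sigma$.

A *$\sigma$-trigger* for $j$ is a nonempty set $Y\subseteq U$ with $|Y|\le t_{\sigma-1}$ and $\beta_j(Z\cup Y)\ge\theta_\sigma$. If such sets exist, the *owner* of $(j,\sigma)$ is the least value of $\max Y$ among them.

Fix $e\in U$ that has at least $t_R-1$ smaller elements in $U$. There are at least $n/4$ such $e$. We show that $e$ owns at least $R(1+\log R)/2$ pairs. As there are only $rR$ pairs, this proves the lemma.

**A chain below $e$.** We build sets $\emptyset=Y_0\subset Y_1\subset\dots\subset Y_R$ of elements of $U$ smaller than $e$, with $|Y_\sigma|=t_\sigma-1$. Write $S_\tau=Z\cup Y_\tau\cup\{e\}$.

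To form $Y_\sigma$, consider the live $j$ with $\beta_j(S_\tau)>0$ for some $\tau<\sigma$. By (6), there are at most $\lambda\sum_{\tau<\sigma}t_\tau\le2\lambda t_{\sigma-1}$ of them. For each one that has a $\sigma$-trigger lying entirely below $e$, add one such trigger to $Y_{\sigma-1}$. The result has size at most $t_{\sigma-1}-1+2\lambda t_{\sigma-1}^2\le t_\sigma-1$. Pad it to this size with elements of $U$ below $e$.

For $\sigma\in[R]$, let $x_\sigma$ be the vertex given by an ordering that begins

$$Z,\ Y_1\setminus Y_0,\ \dots,\ Y_\sigma\setminus Y_{\sigma-1},\ e,\ Y_{\sigma+1}\setminus Y_\sigma,\ \dots,\ Y_R\setminus Y_{R-1}.$$

Then $T_{a_\rho}(x_\sigma)=Z\cup Y_\rho$ for $1\le\rho\le\sigma$.

**Each interval of scales gives owned pairs.** Let $0\le\tau<\sigma\le R$. By (B), $\operatorname{sl}(x_\sigma,S_\tau)\ge g_{a_\sigma}$. So some index $j=j(\tau,\sigma)$ has $\alpha_j(x_\sigma)\beta_j(S_\tau)\ge\theta_\sigma$, and both factors are at least $\theta_\sigma$. This index is live by (A).

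We claim that $e$ owns $(j,\rho)$ for every $\rho\in(\tau,\sigma]$. The set $Y_\tau\cup\{e\}$ is a $\rho$-trigger for $j$ with maximum $e$. If $j$ had a $\rho$-trigger below $e$, then the construction would have placed one, say $Y$, inside $Y_\rho$. This would give

$$\operatorname{sl}(x_\sigma,Z\cup Y)\ge\theta_\sigma\theta_\rho\ge g_{a_\rho}^2/n^4>2ng_{a_\rho}^3,$$

where the last step uses $g_{a_\rho}\le(2n)^{-6}$. Since $Z\cup Y\subseteq T_{a_\rho}(x_\sigma)$, this contradicts (C), and the claim follows.

**Counting.** The dyadic subintervals $(\tau,\sigma]$ of $(0,R]$ with integer endpoints have total length $R(1+\log R)$. If $\sigma\le\tau'$, then $\operatorname{sl}(x_\sigma,S_{\tau'})=0$ by (A), so $j(\tau,\sigma)\ne j(\tau',\sigma')$. Dyadic intervals with the same index $j$ therefore intersect pairwise, which means that they are nested. Their total length is at most twice that of the longest, and $e$ owns $(j,\rho)$ for every $\rho$ in the longest. Summing over $j$ gives at least $R(1+\log R)/2$ owned pairs. ∎

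**Theorem 7.2.** *For $k=\lfloor n/\log n\rfloor$, the vector $c^{n,k}$ has $H=O(1)$, and*

$$\operatorname{xc}(\mathcal{PH}(c^{n,k}))=\Omega(n\log\log\log n).$$

*More generally, $\operatorname{xc}(\mathcal{PH}(c^{n,k}))/n\to\infty$ whenever $k=n^{1-o(1)}$ and $k<n$.*

*Proof.* Sorting gives $r=O(n\log n)$, so $\Lambda=O((n/k)\log n)$ in Lemma 7.1. If $k=n^{1-o(1)}$, then $\log\Lambda=o(\log k)$, and we may let $R\to\infty$. If $k=\lfloor n/\log n\rfloor$, then $\Lambda=O(\log^2n)$, and we may take $R=\Omega(\log\log n)$. In that case $H=\frac kn\log n+\frac{n-k}n\log\frac n{n-k}=O(1)$. ∎

Together with Corollary 6.7, this shows that the polytopes of top-$k$ rankings have extension complexity $O(n)$ for every choice of weights if and only if $k\le n^{1-\Omega(1)}$.
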